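# Learning Counterfactual Risk Bounds without a Nuisance Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

When past decisions were confounded, the probability of an outcome under a proposed decision can only be bounded. Rambachan, Coston and Kennedy (2022) estimate such bounds under the mean outcome sensitivity model. For stable regression procedures, their error is at most that of an oracle plus a remainder in the product of two nuisance errors. We remove both the remainder and the stability condition whenever the sensitivity interval contains zero, and more generally whenever a ratio $\kappa$ of its magnitude to its width is finite. First, we convert any regression procedure into an estimator whose finite-sample risk is at most $384\kappa^2/\epsilon$ times the procedure's risk on a fully labeled fold, where $\epsilon$ is the overlap constant. No first-stage estimates are used, and the factor $\kappa^2/\epsilon$ is optimal. Second, for linear smoothers, a single convex quadratic program matches the doubly robust oracle up to a constant. Third, for constant sensitivity intervals of any width, we determine the minimax error when nuisance estimates are supplied. The optimal remainder is at most the square of the smaller of two rescaled nuisance errors, and hence at most their product.

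## 1 Introduction

A lender learns whether a borrower defaults only after granting the loan, and a court learns whether a defendant returns only after releasing them. If these decisions drew on unrecorded information, the data do not determine the risk of a new case. Sensitivity analysis then replaces the risk by a lower and an upper bound, each a function of the recorded features.

The usual way to estimate such functions has two stages. One first fits a propensity score and an outcome regression, and then passes doubly robust pseudo-outcomes to a regression procedure. The resulting guarantees deteriorate when the first stage is poor. We ask how much of this dependence is necessary, and find that for most sensitivity intervals none of it is.

### 1.1 Setting and background

The observations $O_i=(X_i,D_i,Y_i)$, $i=1,\dots,n$, are i.i.d. Here $X_i\in\mathcal X$ collects the features, $D_i\in\{0,1\}$ is the decision, and $Y_i=Y_i(D_i)\in\{0,1\}$ is the outcome. Let $\pi_d(x)=\mathbb P(D=d\mid X=x)$ and $\mu_1(x)=\mathbb E[Y\mid D=1,X=x]$. Throughout, $\pi_1\ge\epsilon$ for a known $\epsilon>0$.

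The mean outcome sensitivity model (MOSM) of Rambachan, Coston and Kennedy (2022), henceforth RCK, requires
$$\underline\delta(x)\le \mathbb P(Y(1)=1\mid D=0,X=x)-\mu_1(x)\le\overline\delta(x)$$
for bounding functions with values in $[-1,1]$. Write $(\delta_1,\delta_2)=(\underline\delta,\overline\delta)$. The target regression $\mathbb P(Y(1)=1\mid X=x)$ then lies between the two coordinates of
$$\theta=(\theta_1,\theta_2),\qquad \theta_j=\mu_1+\pi_0\delta_j. \tag{1}$$

RCK's DR-Learner regresses on $X$ an estimate of the pseudo-outcome
$$\phi_j=\mu_1(X)+\frac{D}{\pi_1(X)}\{Y-\mu_1(X)\}+\delta_j(X)(1-D).$$
Let $\hat\theta_j^{\rm or}$ be the same regression applied to the true $\phi_j$, and let $R_{\rm oracle}$ be its root mean square error. Their Theorem 1 is a bound of the form
$$\|\hat\theta_j^{\rm DR}-\theta_j\|\le\|\hat\theta_j^{\rm or}-\theta_j\|+O(\|\tilde R\|)+o_{\mathbb P}(R_{\rm oracle}), \tag{2}$$
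where $\tilde R$ is a smoothed product of the errors in $\pi_1$ and $\mu_1$. It assumes that the regression procedure is stable, which RCK verify for linear smoothers when the pseudo-outcome variance is nondegenerate.

### 1.2 Contributions

Our results depend on the bounding functions through
$$\rho(x)=\max_j|\delta_j(x)|,\qquad w(x)=\overline\delta(x)-\underline\delta(x),\qquad \kappa=\sup_x\frac{\rho(x)}{w(x)},$$
with $0/0=1/2$. Always $\kappa\ge1/2$, and $\kappa\le1$ exactly when the model permits unconfoundedness.

Our first result is that, for every regression procedure and every $\kappa<\infty$, there is an estimator with
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{384\,\kappa^2}{\epsilon}\,R^2 \tag{3}$$
(Theorem 1). Here $R^2$ is the total risk of the procedure for the two bounds when it receives one fold of fully labeled data. There is no additive term and no assumption on the procedure. The theorem also covers RCK's outcome regression bounds and instrumental variable bounds.

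Our second result concerns linear smoothers. For these, one quadratic program attains a constant multiple of the risk of RCK's own oracle (Theorem 2). Under two further conditions on the weights, any uniformly consistent propensity estimate, however slow, restores the leading constant one (Corollary 1).

Our third result finds the optimal remainder for all $\kappa$, including $\kappa=\infty$. Suppose that the bounding functions are constant, that $R\le r$, and that nuisance estimates with $L_4$ errors at most $e_\pi$ and $e_\mu$ are supplied. Theorems 3 and 4 show that the minimax error has order
$$\min\{r,\ e_\mu+\rho e_\pi\}+\min\{\kappa r,\ \rho e_\pi^2,\ e_\mu^2/\rho\}. \tag{4}$$
They also show that the factor $\kappa^2/\epsilon$ in (3) cannot be improved.

For nonlinear procedures, two qualifications apply. Our oracle receives noisy labels rather than exact pseudo-outcomes, for a reason given in Section 2.1. Also, our estimator may require nonconvex optimization, and we claim no efficient algorithm in that case.

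### 1.3 Related work

The closest result is (2), which extends a pointwise inequality of Kennedy (2023). The revised version of RCK (2024) retains the product remainder. Second-order remainders also appear in Foster and Syrgkanis (2023), in van der Laan, Carone and Luedtke (2024), and, for sensitivity bounds, in Oprescu et al. (2023). Kennedy et al. (2024) and Liu and Neykov (2026) obtain faster rates for conditional treatment effects by exploiting Hölder smoothness. We assume no smoothness.

Our minimax formulation follows the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), in which product remainders are optimal for several scalar parameters (see also Jin and Syrgkanis, 2024). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) improve on the product for scalar parameters, given hypothesis classes of controlled complexity. The last of these rates contains the square of the smaller of two stochastic errors. The square in (4) has a different origin: through (1), the target and either nuisance function determine the other.

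For a fixed, well-specified kernel class, bounded covariate shift requires no reweighting (Ma, Pathak and Wainwright, 2023). Under misspecification, the shift can amplify approximation error (Amortila, Cao and Krishnamurthy, 2024). Our setting has no function class. The procedure may be accurate only for the actual feature distribution and the actual bounds, so its guarantee need not transfer to the selected sample. Hopkins et al. (2024) handle arbitrary learners by running them on all candidate labelings of an unlabeled sample. We borrow the idea of searching over labels. Their union bound loses polynomial factors, which we avoid by requiring the labels to agree with the fits from other folds.

Self-consistent imputation goes back at least to Healy and Westmacott (1956); see Lee and Meng (2007) for nonparametric regression. Our analysis uses the PAC-Bayesian change of measure (Zhang, 2006), an exponential moment condition of the type studied by van Erven et al. (2015), and Gaussian perturbation as in Audibert and Catoni (2011). The lower bounds use rapidly varying mixtures in the manner of Robins and Ritov (1997).

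## 2 Oracles and invertibility under the MOSM

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $|\cdot|_F$ for the Frobenius norm. For functions of $X$, $\|\cdot\|$ and $\|\cdot\|_4$ are the $L_2(\mathbb P)$ and $L_4(\mathbb P)$ norms. Coordinatewise projection onto a box $\Theta$ is denoted $\Pi_\Theta$. The sample is divided into $K\ge2$ folds $I_1,\dots,I_K$ of size $m=n/K$.

### 2.1 The oracle benchmark

A *learner* $\mathcal A$ is any measurable, possibly randomized, map from $m$ feature-label pairs to a real function on $\mathcal X$. The user chooses a family $(N_t)_{t\in\mathbb R}$ of label distributions. The oracle draws independent labels $V_{ij}\sim N_{\theta_j(X_i)}$ given the features, and its risk is
$$R_j^2=\mathbb E\big\|\mathcal A\big((X_i,V_{ij})_{i\in I_1}\big)-\theta_j\big\|^2,\qquad R^2=R_1^2+R_2^2.$$

**Assumption 2.1 (Noisy labels).** The map $t\mapsto N_t$ is continuous in total variation. For a known $L$, almost surely,
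$$\mathrm{KL}(N_t\,\|\,N_{\theta_j(X)})\le L\{t-\theta_j(X)\}^2\quad\text{for all }t\text{ and }j.$$

Gaussian labels $N_t=\mathcal N(t,\sigma^2)$ satisfy this with $L=1/(2\sigma^2)$, whatever the distribution of the data. Bernoulli labels with mean $\Pi_{[0,1]}t$ satisfy it with $L=1/\{c(1-c)\}$ when both bounds lie in $[c,1-c]$. The Bernoulli oracle observes $Y(1)$ for every unit, under each of the two extreme confounding functions.

Exact pseudo-outcomes cannot be the benchmark for all learners. Suppose $\delta_j=0$, $\pi_1=1/2$, and $\mu_1\in(0,1)$ is constant. Then $\phi_j=\mu_1$ when $D=0$, and $\phi_j\notin[0,1]$ otherwise. A learner can therefore read off $\mu_1$ with exponentially small risk, whereas the minimax risk from the observed data has order $1/n$.

### 2.2 Recovering the nuisance functions from the bounds

**Assumption 2.2 (Invertibility).** There are observed vectors $S\in\{0,1\}^2$ and $T\in[0,1]^2$ with $\mathbb P(S_j=1\mid X)\ge\epsilon$, and known invertible matrices $F_x$, such that
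$$\theta(x)=F_x\eta(x),\qquad \eta_j(x)=\mathbb E[T_j\mid S_j=1,X=x],\qquad |F_x|\le a,\quad |F_x^{-1}|\le b.$$

This covers the three specifications for which RCK construct DR-Learners.

**Lemma 2.1.** *Assumption 2.2 holds in the following cases.*

i. *Known bounding functions with $\kappa<\infty$. Here $a=2$, $b=2\kappa$, and $\eta_1=\mu_1$.*

ii. *Outcome regression bounds $\delta_j=(\Gamma_j-1)\mu_1$ with $0<\Gamma_1<\Gamma_2$. Here $a=2\max(1,\Gamma_2)$ and $b=ag/(\Gamma_2-\Gamma_1)$, where $g=\min\{1,\max_j|\Gamma_j-1|\}$.*

iii. *Instrumental variable bounds $\theta(x)=\mathbb E[(DY,\,DY+1-D)\mid X=x,Z=z]$, where the instrument $Z$ is observed and $\mathbb P(Z=z\mid X)\ge\epsilon$. Here $a=b=1$.*

**Example (Consumer lending).** Suppose the default rate of rejected applicants exceeds that of similar approved applicants by between zero and ten percentage points. Then $\kappa=1$. A range of five to ten points gives $\kappa=2$. Asserting a gap of exactly ten points gives $\kappa=\infty$. ▲

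## 3 Bounding the target regression without a remainder

We treat the unknown regression values at the sample points as optimization variables. Each candidate vector generates artificial labels, on which the learner is trained one fold at a time. Outside its own fold, each fit must explain the observed data and also reproduce the candidate vector.

### 3.1 Self-consistent learners for the MOSM bounds

The construction has four ingredients:

- a compact box $\Theta$;
- label distributions $Q_{x,t}$, continuous in total variation in $t\in\Theta$;
- a rule that turns a labeled fold $(X_i,V_i)_{i\in I_k}$ into a function $f_k:\mathcal X\to\Theta$;
- a bounded loss $\ell(O,t)$ and a weight $\alpha>0$.

For $y\in\Theta^n$, let $\mathsf E_y$ integrate over independent labels $V_i\sim Q_{X_i,y_i}$ and any randomness in the rule, holding the data fixed. Define
$$\langle c_{ki}\rangle=\frac1{n(K-1)}\sum_{k=1}^K\sum_{i\notin I_k}c_{ki},$$
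$$J(y)=\Big\langle\mathsf E_y\big[\ell(O_i,f_k(X_i))+\alpha|y_i-f_k(X_i)|^2\big]\Big\rangle. \tag{5}$$
The criterion is continuous on the compact set $\Theta^n$, so it has a measurable minimizer.

> **Algorithm 1: Self-consistent learner.**
> **Input:** the data, the folds, and the four ingredients.
> Find $\hat y\in\arg\min_{y\in\Theta^n}J(y)$.
> **Output:** the function $K^{-1}\sum_k\mathsf E_{\hat y}f_k$.

Under Assumption 2.2 we take
$$\Theta=[0,1]^2,\quad Q_{x,t}=N_{(F_xt)_1}\otimes N_{(F_xt)_2},\quad \ell(O,t)=\tfrac12\sum_{j=1}^2S_j(T_j-t_j)^2,\quad\alpha=\epsilon/6. \tag{6}$$
The rule applies $\mathcal A$ to each label coordinate, obtaining a pair of functions $g_k$, and returns $f_k(x)=\Pi_\Theta F_x^{-1}g_k(x)$. Call the output of the algorithm $\hat\eta$, and set $\hat\theta(x)=F_x\hat\eta(x)$.

### 3.2 Convergence rate of self-consistent learners

**Theorem 1.** *Suppose Assumptions 2.1 and 2.2 hold and $K-1\ge24a^2L/\epsilon$. For every learner and every $m\ge1$,*
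$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{24a^2b^2}{\epsilon}\,R^2.$$
*In particular, (3) holds for known bounding functions when $K-1\ge96L/\epsilon$.*

Both sides are evaluated at the true distribution, and the estimator does not need to know $R$. It therefore inherits any rate that the learner attains at that distribution. The number of folds need not grow with $n$. For known bounding functions, Gaussian labels of variance $48/\epsilon$ allow $K=2$. This variance has the same order as the worst-case variance of $\phi_j$.

The right side involves the oracle risks of both bounds, whereas (2) treats each bound separately. Sections 3.4 and 4 cover a single bound, and show that a remainder is then necessary in general.

### 3.3 Linear smoothers and the doubly robust oracle

Let $K=2$, and suppose the learner returns $x\mapsto\sum_{l\in I_k}\omega_l(x)V_l$ on fold $k$, with weights that depend only on the features in that fold. Put
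$$\mathsf B=\mathbb E\Big\|\sum_{l\in I_1}\omega_l\,\theta(X_l)-\theta\Big\|^2,\qquad\mathsf V=\mathbb E\sum_{l\in I_1}\|\omega_l\|^2,$$
and assume $0<\mathsf V<\infty$. In each case of Lemma 2.1, RCK's pseudo-outcomes $\phi_j$ have conditional mean $\theta_j$. The total risk of their oracle is therefore
$$R_{\rm DR}^2=\mathsf B+v\mathsf V,\qquad v=\frac1{\mathsf V}\,\mathbb E\sum_{l\in I_1}\|\omega_l\|^2\sum_j\mathrm{Var}(\phi_j\mid X=X_l).$$
A lower bound on $v$ is the counterpart of the variance condition in their Proposition B.1. For known bounding functions, $\mu_1\in[c,1-c]$ gives $v\ge2c(1-c)$.

For $y\in(\mathbb R^2)^n$, define
$$u_k^y(x)=F_x^{-1}\sum_{l\in I_k}\omega_l(x)F_{X_l}y_l.$$
With $\Theta,\ell,\alpha$ as in (6), let
$$\tilde y\in\arg\min_{y\in\Theta^n}\Big\langle\ell(O_i,u_k^y(X_i))+\alpha|y_i-u_k^y(X_i)|^2\Big\rangle. \tag{7}$$
This is a box-constrained least squares problem in $2n$ variables, with no simulation. Set $\tilde\eta=\frac12\sum_k\Pi_\Theta u_k^{\tilde y}$ and $\tilde\theta(x)=F_x\tilde\eta(x)$.

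**Theorem 2.** *Under Assumption 2.2, there is a universal constant $C$ such that*
$$\mathbb E\|\tilde\theta-\theta\|^2\le a^2\,\mathbb E\|\tilde\eta-\eta\|^2\le\frac{Ca^2b^2}{\epsilon}\Big(\mathsf B+\frac{a^2\mathsf V}{\epsilon}\Big).$$
*If $v>0$, the right side is at most $Ca^2b^2\epsilon^{-1}\max\{1,a^2/(\epsilon v)\}\,R_{\rm DR}^2$.*

For linear smoothers, this removes the remainders in RCK's Theorem 1 and Propositions 3.1 and 3.2, at the price of a constant factor. The factor can be removed as well if the propensity score is estimated consistently.

**Corollary 1.** *Let the bounding functions be known, with $\kappa<\infty$ and $v>0$. Suppose that for every real function $g\in L_2(\mathbb P)$,*
$$\mathbb E\Big\|\sum_{l\in I_1}\omega_l\,g(X_l)\Big\|^2\le C_0\|g\|^2,\qquad\mathbb E\sum_{l\in I_1}\|\omega_l\|^2g(X_l)^2\le C_0\mathsf V\|g\|^2.$$
*Run the DR-Learner and its oracle on a third independent fold of size $m$. Use the outcome regression $\tilde\eta_1$ and any fixed propensity estimate $\hat\pi:\mathcal X\to[\epsilon,1]$. Then*
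$$\mathbb E\|\hat\theta^{\rm DR}-\hat\theta^{\rm or}\|^2\le C'\big(\|\hat\pi-\pi_1\|_\infty^2+R_{\rm DR}^2\big)R_{\rm DR}^2,$$
*where $C'$ depends only on $C_0$, $\kappa$, $\epsilon$ and a lower bound for $v$.*

For example, averaging within bins of equal probability satisfies both conditions with $C_0=1$.

### 3.4 Extension: arbitrary known bounding functions

We now drop Assumption 2.2 and estimate a single bound $\theta_j$. Let $\hat\pi:\mathcal X\to[\epsilon,1]$ and $\hat\mu:\mathcal X\to[0,1]$ be fixed functions, such as estimates from independent data. Write $\Delta_\pi=\hat\pi-\pi_1$ and $\Delta_\mu=\hat\mu-\mu_1$. For a trial value $t$ of $\theta_j(X)$, consider the doubly robust score
$$\psi(O,t)=D(Y-u)+p\,\{u+\delta_j(1-D)-t\},$$
where $p$ and $u$ stand in for $\pi_1$ and $\mu_1$, and all functions are evaluated at $X$. Either of them can be solved from (1) in terms of the other and $t$. This gives choices (a) and (b) below; choice (c) is the usual one.

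| Choice | $p$ | $u$ | Remainder $\bar e$ |
|---|---|---|---|
| (a) | $\hat\pi$ | $t-\delta_j(1-\hat\pi)$ | $\lvert\delta_j\rvert\Delta_\pi^2$ |
| (b) | $\Pi_{[\epsilon,1]}\{1-(t-\hat\mu)/\delta_j\}$ | $\hat\mu$ | $\min\{1,\ 2\Delta_\mu^2/(\epsilon\lvert\delta_j\rvert)\}$ |
| (c) | $\hat\pi$ | $\hat\mu$ | $\lvert\Delta_\pi\Delta_\mu\rvert$ |

Choice (b) requires that $\delta_j$ not vanish. Let $\check\theta_j$ be the output of Algorithm 1 with $\Theta=[-1,2]$, $Q_{x,t}=N_t$, the rule $\Pi_\Theta\mathcal A$, and
$$\ell(O,t)=-\frac{\epsilon}{128}\int_0^t\psi(O,s)\,ds,\qquad\alpha=\frac{\epsilon^2}{1024}.$$

**Theorem 3.** *Suppose Assumption 2.1 holds and $K-1\ge4096L/\epsilon^2$. For every learner and each of the three choices,*
$$\mathbb E\|\check\theta_j-\theta_j\|^2\le\frac{102}{\epsilon}R_j^2+\frac{384}{\epsilon^2}\|\bar e\|^2.$$

Choice (c) gives an unsmoothed product remainder without any stability condition. Choices (a) and (b) each give a second-order remainder from only one nuisance estimate.

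## 4 The optimal remainder under the MOSM

Let $\mathcal X=[0,1]$ and $\epsilon\le1/2$. Let the bounding functions be constants with $0<\rho\le1/3$, and use Gaussian labels of variance $\sigma^2$. Fix $r>0$ and $e_\pi,e_\mu\in[0,1]$. Given $(\mathcal A,\hat\pi,\hat\mu)$, let $\mathcal P$ consist of the distributions for which $\pi_1\ge\epsilon$, $\mu_1+\delta_j\in[0,1]$ for both $j$, and
$$R\le r,\qquad\|\Delta_\pi\|_4\le e_\pi,\qquad\|\Delta_\mu\|_4\le e_\mu.$$
The best guarantee that can be stated in terms of these three errors is
$$\mathfrak M^2=\sup_{\mathcal A,\hat\pi,\hat\mu}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}\mathbb E_P\|\hat\theta-\theta\|^2.$$
The infimum is over all estimators based on $n$ observations. They may use $\mathcal A$, $\hat\pi$, $\hat\mu$ and all the constants.

**Theorem 4.** *Suppose $(K-1)\sigma^2\ge2048/\epsilon^2$ and $r^2\ge(24+16\sigma^2)/m$.*

i. *Up to factors depending only on $\epsilon$,*
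$$\mathfrak M\asymp\min\{r,\ e_\mu+\rho e_\pi\}+\min\{\kappa r,\ \rho e_\pi^2,\ e_\mu^2/\rho\}.$$

ii. *If $e_\pi=e_\mu=1$, so that the nuisance constraints are vacuous, then*
$$\frac1{1152}\min\Big\{\rho^2,\frac{\kappa^2r^2}{\epsilon}\Big\}\le\mathfrak M^2\le\frac{384\,\kappa^2r^2}{\epsilon}.$$

*The lower bounds do not need the condition on $K$, and they hold with $X$ uniform and $\mathcal A$ a linear smoother. They remain valid with $R_{\rm DR}$ in place of $R$ and $1/\epsilon$ in place of $\sigma^2$.*

Part (ii) shows that (3) has the optimal joint dependence on $\kappa$ and $\epsilon$. It also shows that, in this family of models, a remainder-free inequality holds if and only if $\kappa<\infty$. Indeed, when $\underline\delta=\overline\delta\ne0$, the oracle risk can be $O(1/m)$ while no estimator is uniformly consistent.

In part (i), the product $e_\pi e_\mu$ is the geometric mean of $\rho e_\pi^2$ and $e_\mu^2/\rho$. The optimal remainder is thus never larger than the product, and it has smaller order unless $e_\mu\asymp\rho e_\pi$.

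## 5 Robust recommendations

By RCK's Lemma 4.1, the worst-case utility of a rule $d:\mathcal X\to\{0,1\}$ equals a constant plus $\mathbb E[\{c(X)-\nu(X)^\top\theta(X)\}d(X)]$. The threshold $c$ and the weights $\nu$ are known, and the weights are nonnegative and sum to one. Regret is the shortfall in this utility relative to the best rule.

**Corollary 2.** *Under the conditions of Theorem 1, the rule $\hat d=1\{\nu^\top\hat\theta\le c\}$ has expected squared regret at most $24a^2b^2R^2/\epsilon$.*

The nuisance remainder in RCK's regret bound, their Theorem 2, is therefore avoidable too.

## 6 Conclusion

When $\kappa$ is finite, the two MOSM bounds determine the nuisance functions relevant to estimating them. As a result, any learner that is accurate for both bounds on fully labeled data yields a comparably accurate estimator on selectively labeled data. As the interval shrinks to a nonzero point this property is lost, and (4) gives the cost. We have not optimized numerical constants. It remains open which nonlinear learners admit an efficient version of Algorithm 1.

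# Appendix

Appendix A proves the results of the main text. It relies on two lemmas, which are proved independently in Appendix B.

## A Omitted Proofs

### A.1 Section 2: oracles and invertibility

#### A.1.1 Proof of Lemma 2.1

The norm of a $2\times2$ matrix is at most twice its largest absolute entry, and $|F^{-1}|=|F|/|\det F|$.

(i) Take $S=(D,1)$ and $T=(Y,\rho(X)(1-D))$, so that $\eta=(\mu_1,\rho\pi_0)$. Where $\rho>0$, let row $j$ of $F_x$ be $(1,\delta_j/\rho)$. The determinant is $w/\rho\ge1/\kappa$. Where $\rho=0$, use the rows $(1,-1)$ and $(1,1)$, with determinant $2\ge1/\kappa$.

(ii) Take $S=(D,1)$ and $T=(Y,gDY)$. Since $\theta_j=\Gamma_j\mu_1+(1-\Gamma_j)\pi_1\mu_1$, row $j$ of $F_x$ is $(\Gamma_j,(1-\Gamma_j)/g)$. Its entries are at most $\max(1,\Gamma_2)$ in absolute value, and $|\det F_x|=(\Gamma_2-\Gamma_1)/g$.

(iii) Take $S_1=S_2=1\{Z=z\}$, $T=(DY,DY+1-D)$, and $F_x$ the identity. ∎

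### A.2 Section 3: bounding the target regression without a remainder

#### A.2.1 Proof of Theorem 1

Apply Lemma B.1 with $h=\eta$. Lemma B.2 gives (C1) and (C2) with $\bar\alpha=1/2$ and $\beta=0$. By Assumption 2.1,
$$\mathrm{KL}(Q_{x,t}\,\|\,Q_{x,\eta(x)})\le L|F_x(t-\eta(x))|^2\le a^2L|t-\eta(x)|^2.$$
So (C3) holds with $L_0=a^2L$.

At $y_i^*=\eta(X_i)$ the artificial labels have the oracle's distribution. Also $|f_k-\eta|\le b|g_k-\theta|$ pointwise, so $r_0^2\le b^2R^2$. The lemma gives
$$\mathbb E\|\hat\eta-\eta\|^2\le6(1+3/\epsilon)b^2R^2\le24b^2R^2/\epsilon.$$
Finally, $|\hat\theta-\theta|\le a|\hat\eta-\eta|$. ∎

#### A.2.2 Proof of Theorem 2

Let $\mathbf U$ be the $2n\times2n$ matrix that maps $y$ to $(u_k^y(X_i))_{i\le n}$, where $k$ is the fold not containing $i$. It depends only on the features. Put $y_i^*=\eta(X_i)$. By independence of the folds,
$$\mathsf B':=\tfrac1n\mathbb E|\mathbf Uy^*-y^*|^2\le b^2\mathsf B,$$
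$$\mathsf V':=\tfrac1n\mathbb E|\mathbf U|_F^2=\mathbb E\sum_{l\in I_1}\int\omega_l(x)^2|F_x^{-1}F_{X_l}|_F^2\,d\mathbb P(x)\le2a^2b^2\mathsf V.$$

*Step 1: the basic inequality.* Define $\ell_0(O,t)=\frac12\sum_jS_j(t_j-\eta_j(X))^2$ and $\varepsilon_{ij}=S_{ij}(T_{ij}-\eta_j(X_i))$. Up to a term free of $y$, the objective in (7) equals $H(y)-\varepsilon^\top\mathbf Uy/n$, where
$$H(y)=\big\langle\ell_0(O_i,u_k^y(X_i))+\alpha|y_i-u_k^y(X_i)|^2\big\rangle.$$
Hence $H(\tilde y)\le H(y^*)+|\mathbf U^\top\varepsilon|\,|\tilde y-y^*|/n$.

Given the features, the vectors $\varepsilon_i$ are independent and centered, and their covariance matrices have trace at most $1/2$. Thus $\mathbb E|\mathbf U^\top\varepsilon|^2\le n\mathsf V'/2$. Since $\frac12+\alpha\le\frac23$, the Cauchy–Schwarz inequality gives
$$\mathbb EH(\tilde y)\le\tfrac23\mathsf B'+\Big\{\tfrac12\mathsf V'\,\mathbb E\langle|\tilde y_i-y_i^*|^2\rangle\Big\}^{1/2}. \tag{8}$$

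*Step 2: a perturbed criterion.* For the analysis only, form the criterion (5) with the loss $\ell_0$, labels $Q_{x,t}=\mathcal N(t,(2/\alpha)\mathrm{Id})$, and rule $f_k=\Pi_\Theta u_k^V$. Call it $J_0$. Lemma B.2, applied with $T=\eta(X)$, gives (C1) for $h=\eta$. Condition (C3) holds with $L_0=\alpha/4$ and $K=2$.

Projection onto $\Theta$ does not increase the distance to $\eta(X_i)$ or to $y_i$ in either coordinate. Expanding the squares and using that the label noise is centered, we get
$$J_0(y)\le H(y)+\frac23\cdot\frac2\alpha\cdot\frac{|\mathbf U|_F^2}{n}.$$
Let $\mathcal E=\mathbb EJ_0(\tilde y)$, which is finite. Lemma B.1(i) gives $\mathbb E\langle|\tilde y_i-y_i^*|^2\rangle\le4\mathcal E/\alpha$. Combining this with (8),
$$\mathcal E\le\frac23\mathsf B'+\frac{4\mathsf V'}{3\alpha}+\Big(\frac{2\mathsf V'\mathcal E}{\alpha}\Big)^{1/2}\le\frac23\mathsf B'+\frac{7\mathsf V'}{3\alpha}+\frac{\mathcal E}2.$$
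Therefore $\mathcal E\le\frac43\mathsf B'+\frac{14}{3}\mathsf V'/\alpha$.

*Step 3: removing the perturbation.* For every $y$,
$$\|\Pi_\Theta u_k^y-\eta\|^2\le2\mathsf E_y\|f_k-\eta\|^2+2\mathsf E_y\|u_k^{V-y}\|^2.$$
The last term does not depend on $y$ and has expectation $4\mathsf V'/\alpha$. By convexity and Lemma B.1(i),
$$\mathbb E\|\tilde\eta-\eta\|^2\le\frac{12\mathcal E+4\mathsf V'}\alpha\le\frac{16\mathsf B'}{\alpha}+\frac{57\mathsf V'}{\alpha^2}.$$
Substituting $\alpha=\epsilon/6$ proves the first claim. The second follows from $R_{\rm DR}^2=\mathsf B+v\mathsf V$. ∎

#### A.2.3 Proof of Corollary 1

Condition on the first two folds, and put $\Delta_\mu=\tilde\eta_1-\mu_1$ and $\Delta_\pi=\hat\pi-\pi_1$. For either bound, the error in the pseudo-outcome is
$$\Delta_\mu(1-D/\hat\pi)+D(Y-\mu_1)(1/\hat\pi-1/\pi_1).$$
Its mean given $X$ is $\Delta_\pi\Delta_\mu/\hat\pi$, and its absolute value is at most $(|\Delta_\mu|+|\Delta_\pi|)/\epsilon^2$. Split the smoothed error into its conditional mean and centered parts. The two conditions on the weights bound its mean squared norm by
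$$C_0\epsilon^{-2}\|\Delta_\pi\|_\infty^2\|\Delta_\mu\|^2+2C_0\epsilon^{-4}\mathsf V\big(\|\Delta_\mu\|^2+\|\Delta_\pi\|_\infty^2\big).$$
Take expectations, and use Theorem 2 and $\mathsf V\le R_{\rm DR}^2/v$. ∎

#### A.2.4 Proof of Theorem 3

We first show that, for each choice and all $t\in[-1,2]$,
$$|\psi|\le4,\qquad\mathbb E[\psi(O,t)\mid X]=\lambda(\theta_j-t)+e,\qquad\lambda\in[\epsilon/2,2],\quad|e|\le\bar e, \tag{9}$$
where $\lambda$ and $e$ may depend on $(X,t)$.

For (a), the score simplifies to $D(Y-t)+\delta_j(D-\hat\pi)^2$, which is at most 3 in absolute value. Its conditional mean is
$$\pi_1(\mu_1-t)+\delta_j(\pi_1\pi_0+\Delta_\pi^2)=\pi_1(\theta_j-t)+\delta_j\Delta_\pi^2.$$

For (b) and (c), we have $|\psi|\le1+3$ and
$$\mathbb E[\psi\mid X]=p(\theta_j-t)+(p-\pi_1)\Delta_\mu.$$
This settles (c). For (b), the identity $\pi_1=1-(\theta_j-\mu_1)/\delta_j$ and the fact that $\pi_1\in[\epsilon,1]$ give
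$$|p-\pi_1|\le\min\{1,\ (|t-\theta_j|+|\Delta_\mu|)/|\delta_j|\}.$$
If $|\Delta_\mu|>\epsilon|\delta_j|/2$, then $|(p-\pi_1)\Delta_\mu|\le|\Delta_\mu|\le\bar e$. Otherwise $|(p-\pi_1)\Delta_\mu|\le\frac\epsilon2|t-\theta_j|+\bar e$, and the first part can be absorbed into $\lambda$. This proves (9).

Now put $\gamma=\epsilon/128$ and $z=t-\theta_j(X)$. The excess loss $W=-\gamma\int_{\theta_j}^t\psi(O,s)\,ds$ satisfies $|W|\le4\gamma|z|$ and
$$\gamma(\epsilon z^2/4-\bar e|z|)\le\mathbb E[W\mid X]\le\gamma(z^2+\bar e|z|).$$
By Hoeffding's lemma and the inequality $\bar e|z|\le\epsilon z^2/16+4\bar e^2/\epsilon$,
$$\log\mathbb E[e^{-W}\mid X]\le-\mathbb E[W\mid X]+8\gamma^2z^2\le-\gamma\epsilon z^2/8+4\gamma\bar e^2/\epsilon.$$
So (C1) and (C2) hold for $h=\theta_j$ with $\alpha=\gamma\epsilon/8$, $\bar\alpha=2\gamma$ and $\beta=4\gamma\bar e^2/\epsilon$. Condition (C3) holds with $L_0=L$, and $r_0\le R_j$. Lemma B.1(ii) bounds the risk by $6(1+16/\epsilon)R_j^2+384\|\bar e\|^2/\epsilon^2$. ∎

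### A.3 Section 4: the optimal remainder

#### A.3.1 Proof of Theorem 4

*Upper bounds.* Theorem 1 gives the upper bound in (ii). For (i), the plug-in estimator $\hat\mu+(1-\hat\pi)\delta_j$ has error at most $e_\mu+\rho e_\pi$ in each coordinate. This suffices when $e_\mu+\rho e_\pi\le r$.

Otherwise the first minimum equals $r$. If $\kappa\le2$, Theorem 1 gives error $O(r)$. If $\kappa>2$, then $|\delta_j|\ge\rho-w>\rho/2$ for both $j$. Theorem 1 (when $\kappa<\infty$) and choices (a) and (b) of Theorem 3 give errors $O(\kappa r)$, $O(r+\rho e_\pi^2)$ and $O(r+e_\mu^2/\rho)$ respectively. Use the estimator with the smallest bound.

*A learner for the lower bounds.* Take $X$ uniform and $Y=0$ when $D=0$. Let $\mathcal A$ average the labels within each of at most two fixed bins, returning zero on an empty bin.

Consider a target with values in $[0,1]$ and a bin $B$ with mass $p_B$, count $N_B$, and within-bin target variance $s_B^2$. We have
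$$\mathbb E[1\{N_B>0\}/N_B]\le2/(mp_B),\qquad\mathbb P(N_B=0)\le1/(mp_B).$$
The bin therefore contributes at most $p_Bs_B^2+(3+2\sigma^2)/m$ to the risk. Summing over bins and over the two bounds,
$$R^2\le\sum_j\sum_Bp_B\mathrm{Var}(\theta_j(X)\mid X\in B)+r^2/2. \tag{10}$$
This calculation uses only that the labels have conditional mean $\theta_j$ and conditional variance at most $\sigma^2$. Since $\mathrm{Var}(\phi_j\mid X)\le1/\epsilon$, it also applies to $R_{\rm DR}$.

In what follows, fix $j$ with $|\delta_j|=\rho$.

*First construction.* Use one bin, $\hat\pi=3/4$ and $\hat\mu=1/2$. Let $t_1=\min(r,e_\mu)/8$ and $t_2=\min(r/\rho,e_\pi)/8$. Divide $[0,1]$ into $M$ equal cells, and let $\xi(x)$ be an independent fair sign on each cell. Set
$$\mu_1=\tfrac12+t_1\xi,\qquad\pi_0=\tfrac14+t_2\,\mathrm{sign}(\delta_j)\,\xi.$$
Each bound lies within $t_1+\rho t_2\le r/4$ of a constant. By (10), every such distribution belongs to $\mathcal P$.

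The function $\theta_j$ equals a constant plus $(t_1+\rho t_2)\xi$. At least $M-n$ cells contain no observation, and their signs remain fair given the data. The Bayes risk is thus at least $(1-n/M)(t_1+\rho t_2)^2$. Letting $M\to\infty$,
$$\mathfrak M\ge\tfrac18\min\{r,\ e_\mu+\rho e_\pi\}. \tag{11}$$

*Second construction.* Put $q=\epsilon/(1+\epsilon)$, so that $(1-q)\epsilon=q$. Let $P_0$ have $\pi_1=\hat\pi=2q$ and $\mu_1=\hat\mu=1/2$. Set
$$\tau=\min\Big\{1,\ \frac{r^2}{2\epsilon w^2},\ e_\pi^4,\ \frac{e_\mu^4}{\rho^4}\Big\},$$
omitting the second entry if $w=0$. We may assume $\tau>0$. Use the bins $[0,\tau]$ and $(\tau,1]$.

Divide $[0,\tau]$ into $M$ equal cells. In each cell, viewed as a circle, mark an arc of relative length $q$ at an independent uniform position. Given the marking $\xi$, let $P_\xi$ agree with $P_0$ on $(\tau,1]$. On $[0,\tau]$, with $c=(1-\epsilon)\delta_j/2$, set
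$$(\pi_1,\mu_1)=\begin{cases}(1,\ \tfrac12+c)&\text{at marked points},\\(\epsilon,\ \tfrac12-c)&\text{at unmarked points}.\end{cases}$$
We check three properties.

First, these distributions lie in $\mathcal P$. Under $P_\xi$, we have $\theta_j=\frac12+c$ throughout $[0,\tau]$. The other bound is $\theta_j\pm w\pi_0$, whose variance within that bin is $w^2(1-\epsilon)^2q(1-q)\le\epsilon w^2$. So (10) gives $R\le r$. Moreover $\|\Delta_\pi\|_4^4\le\tau$, $\|\Delta_\mu\|_4^4\le\tau\rho^4$, and $\mu_1\in[1/3,2/3]$. Also $P_0\in\mathcal P$, since its bounds are constant.

Second, the targets are separated. The function $\theta_j$ is the same under every $P_\xi$. On $[0,\tau]$ it differs from its value under $P_0$ by
$$|(1-2q)\delta_j-c|=\frac{\rho(1-\epsilon)^2}{2(1+\epsilon)}\ge\frac{\rho}{12}.$$

Third, the data cannot distinguish the two cases. At any point of $[0,\tau]$, the averages of $\pi_1$ and $\pi_1\mu_1$ over $\xi$ are $2q$ and $q$, which are their values under $P_0$. Marks in different cells are independent. Hence, given features no two of which share a cell, the decisions and outcomes have the same law under $P_0^n$ and under the mixture of the $P_\xi^n$. The total variation distance between these two laws is therefore at most $n^2/M$.

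For any functions $f,g,g'$, we have $\|f-g\|^2+\|f-g'\|^2\ge\|g-g'\|^2/2$. Integrate this against the minimum of the two laws. The larger of the two risks is then at least $\frac14\tau(\rho/12)^2(1-n^2/M)$. Letting $M\to\infty$,
$$\mathfrak M^2\ge\frac1{576}\min\Big\{\rho^2,\ \frac{\kappa^2r^2}{2\epsilon},\ \rho^2e_\pi^4,\ \frac{e_\mu^4}{\rho^2}\Big\}. \tag{12}$$
Taking $e_\pi=e_\mu=1$ gives (ii). Since $e_\pi\le1$ and $2\epsilon\le1$, (11) and (12) together give (i). ∎

### A.4 Section 5: robust recommendations

#### A.4.1 Proof of Corollary 2

The best rule is $d^*=1\{\nu^\top\theta\le c\}$, and the regret of $\hat d$ is $\int|c-\nu^\top\theta|\,1\{\hat d\ne d^*\}\,d\mathbb P$. Where the two rules disagree,
$$|c-\nu^\top\theta|\le|\nu^\top(\hat\theta-\theta)|\le|\hat\theta-\theta|.$$
The regret is thus at most $\|\hat\theta-\theta\|$, and Theorem 1 applies. ∎

## B Auxiliary Lemmas

### B.1 An oracle inequality for self-consistent learners

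Consider the general construction of Section 3.1 and a function $h:\mathcal X\to\Theta$. Put $y_i^*=h(X_i)$ and $W(O,t)=\ell(O,t)-\ell(O,h(X))$. For a bounded function $\beta\ge0$ and constants $\bar\alpha,L_0$, we use the following conditions, each required almost surely for all $t\in\Theta$.

- **(C1)** $\mathbb E[e^{-W(O,t)}\mid X]\le\exp\{-\alpha|t-h(X)|^2+\beta(X)\}$.
- **(C2)** $\mathbb E[W(O,t)\mid X]\le\bar\alpha|t-h(X)|^2+\beta(X)$.
- **(C3)** $\mathrm{KL}(Q_{X,t}\,\|\,Q_{X,h(X)})\le L_0|t-h(X)|^2$, with $K-1\ge4L_0/\alpha$ and $\alpha\,\mathrm{diam}(\Theta)^2\le1$.

**Lemma B.1.** *Assume (C1) and (C3).*

i. *Let $\hat y\in\Theta^n$ be any measurable function of the data, and put*
$$\mathcal E=\mathbb E\big[J(\hat y)-\langle\ell(O_i,y_i^*)\rangle\big]+\mathbb E\beta(X).$$
*Then*
$$\mathbb E\langle|\hat y_i-y_i^*|^2\rangle\le4\mathcal E/\alpha,\qquad\mathbb E\langle\mathsf E_{\hat y}\|f_k-h\|^2\rangle\le6\mathcal E/\alpha.$$

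ii. *Assume also (C2), and put $r_0^2=\mathbb E\,\mathsf E_{y^*}\|f_1-h\|^2$. The output $\hat h$ of Algorithm 1 satisfies*
$$\mathbb E\|\hat h-h\|^2\le6(1+\bar\alpha/\alpha)\,r_0^2+12\,\mathbb E\beta(X)/\alpha.$$

*Proof.* Define
$$\mathrm{Lab}(y)=\langle|y_i-y_i^*|^2\rangle,\qquad\mathrm{Fit}(y)=\langle\mathsf E_y|f_k(X_i)-y_i^*|^2\rangle,$$
$$G(y)=\mathrm{Fit}(y)+\langle\mathsf E_y|y_i-f_k(X_i)|^2\rangle.$$
Each $i$ lies outside exactly $K-1$ folds, so $\mathrm{Lab}(y)=n^{-1}\sum_i|y_i-y_i^*|^2$. The triangle inequality gives
$$\mathrm{Lab}(y)\le2G(y). \tag{13}$$

*Step 1: a bound that is uniform in $y$.* Let $\Phi(f,O)$ be bounded and measurable, with $\mathbb Ee^{\Phi(f,O)}\le1$ for every fixed $f:\mathcal X\to\Theta$. Put
$$\zeta_k=\log\mathsf E_{y^*}\exp\sum_{i\notin I_k}\Phi(f_k,O_i).$$
Under $\mathsf E_{y^*}$, the law of $f_k$ depends only on the features in fold $k$. These are independent of the observations in the sum. By Fubini's theorem $\mathbb Ee^{\zeta_k}\le1$, and hence $\mathbb E\zeta_k\le0$.

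The Donsker–Varadhan inequality states that $\int g\,dQ\le\mathrm{KL}(Q\|Q')+\log\int e^g\,dQ'$ for probability measures $Q,Q'$ and bounded $g$. Hold the data fixed, and apply it to the laws of the labels in fold $k$ under $y$ and under $y^*$. Any randomness in the rule has the same law under both and adds no divergence. By (C3), simultaneously for all $y$,
$$\mathsf E_y\sum_{i\notin I_k}\Phi(f_k,O_i)\le L_0\sum_{l\in I_k}|y_l-y_l^*|^2+\zeta_k.$$
Sum over $k$ and divide by $n(K-1)$. Since $L_0/(K-1)\le\alpha/4$, (13) yields
$$\langle\mathsf E_y\Phi(f_k,O_i)\rangle\le\frac\alpha2G(y)+\zeta, \tag{14}$$
where $\zeta$ does not depend on $y$ and $\mathbb E\zeta\le0$.

*Step 2: error at the sample points.* By (C1), we may take
$$\Phi(f,O)=\alpha|f(X)-h(X)|^2-W(O,f(X))-\beta(X).$$
Adding the penalty term of $J$ to both sides of (14) and rearranging gives
$$\alpha G(y)\le J(y)-\langle\ell(O_i,y_i^*)\rangle+\langle\beta(X_i)\rangle+\frac\alpha2G(y)+\zeta.$$
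Evaluate at $\hat y$ and take expectations to get $\mathbb EG(\hat y)\le2\mathcal E/\alpha$. With (13), this proves the first inequality in (i).

*Step 3: population error.* Since $e^{-s}\le1-s/2$ on $[0,1]$ and $\alpha\,\mathrm{diam}(\Theta)^2\le1$, we may also take
$$\Phi(f,O)=\frac\alpha2\|f-h\|^2-\alpha|f(X)-h(X)|^2.$$
Then (14) gives, for some $\zeta'$ free of $y$ with $\mathbb E\zeta'\le0$,
$$\frac\alpha2\langle\mathsf E_y\|f_k-h\|^2\rangle\le\alpha\,\mathrm{Fit}(y)+\frac\alpha2G(y)+\zeta'\le\frac{3\alpha}2G(y)+\zeta'.$$
Together with Step 2, this proves the second inequality in (i).

*Step 4: comparison with the oracle.* A minimizer satisfies $J(\hat y)\le J(y^*)$. At $y^*$, the fit $f_k$ is independent of $O_i$ for $i\notin I_k$. Condition (C2) therefore gives
$$\mathcal E\le(\bar\alpha+\alpha)r_0^2+2\mathbb E\beta(X).$$
By Jensen's inequality, $\|\hat h-h\|^2\le\langle\mathsf E_{\hat y}\|f_k-h\|^2\rangle$. Part (ii) now follows from (i). ∎

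### B.2 Squared loss on a selected sample

**Lemma B.2.** *Let $S\in\{0,1\}^2$ and $T\in[0,1]^2$ satisfy $\mathbb P(S_j=1\mid X)\ge\epsilon$, and let $\eta_j(X)=\mathbb E[T_j\mid S_j=1,X]$. The loss in (6) satisfies (C1) and (C2) with $h=\eta$, $\alpha=\epsilon/6$, $\bar\alpha=1/2$ and $\beta=0$.*

*Proof.* Put $z=t-\eta(X)$, so that $|z_j|\le1$. Then $W=W_1+W_2$, where
$$2W_j=S_j\{z_j^2-2z_j(T_j-\eta_j(X))\}.$$
Taking conditional means gives (C2).

Given $X$ and $S_j=1$, the variable $T_j-\eta_j(X)$ is centered and lies in an interval of length one. By Hoeffding's lemma,
$$\mathbb E[e^{-2W_j}\mid X,S_j=1]\le e^{-z_j^2/2}\le1-z_j^2/3.$$
Since $W_j=0$ when $S_j=0$, it follows that $\mathbb E[e^{-2W_j}\mid X]\le1-\epsilon z_j^2/3\le e^{-\epsilon z_j^2/3}$. The Cauchy–Schwarz inequality then gives $\mathbb E[e^{-W}\mid X]\le e^{-\epsilon|z|^2/6}$, which is (C1). ∎
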